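# The Limits of Dual Sum-of-Squares Multipliers in Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines what can be gained by raising the relaxation order in the duality-based approach of Zheng and Sznaier to single-input data-driven LQR with $\ell_\infty$-bounded noise. If the consistency set has an interior point, their hierarchy collapses: every order has the same feasible designs as the first. For $n\ge2$ states and $N\ge2n$ samples, its worst-case conservatism, measured as an inflation of the noise bound, is $\Theta(\sqrt{\min\{n,\log N\}})$. A normalizing polynomial adapted to the design removes the collapse. Over records of unrestricted length, the worst-case inflation at order $r$ is then $1+\Theta(\min\{\sqrt{n/r},(n/r)^2\})$. The lower bound holds even if the multipliers depend on the plant and the controller is redesigned. With $n^2$ samples and $n$ large, orders up to $cn/\log^8n$ improve the worst case of the first order by only a constant factor.

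## I. INTRODUCTION

A robust data-driven linear quadratic regulator (LQR) must satisfy a Lyapunov inequality for every plant consistent with the measurements. Under an energy bound on the noise, the matrix S-lemma turns this requirement into one linear matrix inequality (LMI) [3]. Under an $\ell_\infty$ bound the consistent plants form a polytope, usually with too many vertices to enumerate.

Dai and Sznaier [2] avoid the enumeration by scalarizing the inequality and eliminating the plant through duality. Zheng and Sznaier [1] build an input-constrained receding-horizon controller on this idea. They approximate the dual multipliers by polynomials on the unit ball, which gives a hierarchy of semidefinite programs (SDPs). At equal order, its cost grows much more slowly with $n$ than that of the Scherer–Hol hierarchy [4]. What each order can certify is left open.

Several lines of work are close to this question. Wang [5] proves that multipliers independent of the affine parameters suffice under strict positivity and an Archimedean condition. Optimal convergence rates for sum-of-squares (SOS) hierarchies were announced in [6], with constants that depend on the instance. First-order guarantees are known for interval uncertainty [7] and for intersections of concentric ellipsoids [8]. The scale $\sqrt{n/r}$ occurs in the approximation of norms by forms [9], where it was recently shown to be sharp [10]. These results do not give the conservatism of order $r$ uniformly over data records, with the gain and the Lyapunov matrix free.

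The contributions of this note are the following. All assume a consistency set with nonempty interior.

1. The hierarchy of [1] equals its first level on every instance. Replacing the ball by a fixed sphere restores convergence for strictly feasible designs, but for even $n$ it leaves a worst-case factor of at least $\sqrt{n/2}$ at every order.
2. When the normalization may depend on the design and the record length is unrestricted, the worst-case conservatism is determined for all $n$ and $r$, up to absolute constants. The lower bounds also cover the Scherer–Hol hierarchy.
3. For records of polynomial length, at least $n^2$, the first order is worst-case optimal up to a constant until the order is nearly linear in $n$.

The hard records are collections of one-step experiments and are not required to form a single trajectory.

Section II formulates the problem. Section III proves the collapse, and Section IV proves the matching bounds. Section V gives an explicit example, and Section VI concludes.

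## II. PRELIMINARIES

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $e_i$ is a coordinate vector. A symmetric matrix $F$ is identified with the form $F(z)=z^TFz$. Throughout, $n\ge2$, $r\ge1$, and $\sigma$ denotes a vector of signs. For a finite spanning set $\mathcal X\subset\mathbb R^d$, put
$$\rho(\mathcal X)=\max\{\|\delta\|:\ |x^T\delta|\le1\ \ \forall x\in\mathcal X\}.$$
Fine nets of the unit sphere have $\rho$ arbitrarily close to $1$.

### B. Robust Data-Driven LQR

The plant is $x^+=Ax+Bu+w$, with $|u|\le1$, $\|w\|_\infty\le\epsilon$ and $\theta=[A\ B]$ unknown. A record consists of $N$ triples $(x_j,u_j,x_j^+)$, with regressors $\varphi_j=(x_j,u_j)$. Let $s_\ell(\theta)$, $\ell\ge1$, enumerate the slacks $\epsilon\pm(\theta\varphi_j-x_j^+)_i$, omitting any that vanish identically, and put $s_0=1$. The consistency set is
$$\mathcal C(\epsilon)=\{\theta:\ s_\ell(\theta)\ge0\ \ \forall\ell\}.$$
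As in [1], we always assume $\operatorname{int}\mathcal C(\epsilon)\ne\emptyset$.

Given weights $Q,R$ and the current state $\bar x$, a *design* is a tuple $(P,M,W,\tau,\beta,\gamma)$ with $P\succ0$, $\tau,\beta,\gamma>0$, $\gamma\ge\operatorname{Tr}(QP)+W$, and
$$\begin{bmatrix}\beta&M\\ *&P\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\beta&\beta\bar x^T\\ *&P\end{bmatrix}\succeq0,\qquad\begin{bmatrix}W&R^{1/2}M\\ *&P\end{bmatrix}\succeq0 .$$
Its gain is $MP^{-1}$ and its objective is $\tau\gamma$. Only one LMI of [1] involves the plant. With $\nu=1/\tau+\epsilon$, $L=[P;M]$ and $z=(y,v)\in\mathbb R^{2n}$, it is $F_\theta\succeq0$, where
$$F_\theta(z)=y^T(P-\nu I)y+2y^T\theta Lv+v^TPv .$$
A design is *robust at level* $\epsilon'$ if $F_\theta\succeq0$ on $\mathcal C(\epsilon')$, with $\nu$ unchanged.

**Lemma 1.** Suppose that $\|J^{-1}AJ\|\le a<1$ on $\mathcal C(\epsilon')$ for a fixed $J$. Then for every $\tau$ there is a robust design at level $\epsilon'$ with $M=0$, $W=0$ and $P=pJJ^T$. If $J=I$, one may take $p=\nu/(1-a^2)$.

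*Proof.* We have $P-APA^T\succeq(1-a^2)P$. Choose $p$ so that this is at least $\nu I$, and choose $\beta$ small. ∎

### C. Orthogonal Polynomials on the Sphere

Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and put $t=\omega_1$. The orthonormal polynomials $g_j$ of $t$ are normalized Gegenbauer polynomials [11]. They have the parity of $j$ and satisfy $tg_j=a_{j+1}g_{j+1}+a_jg_{j-1}$, where $a_1^2=1/m$ and, unless $(m,j)=(2,1)$,
$$4a_j^2=\frac{4j(j+m-3)}{(2j+m-2)(2j+m-4)}=1-\frac{(m-2)(m-4)}{(2j+m-2)(2j+m-4)}.$$
For a given $r$, let $\lambda_m$ be the largest zero of $g_{r+1}$, and put $\lambda_1=1$. It is the largest eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_r$. Equivalently, it is the maximum of $\mathbb E[tf(t)^2]$ over $\deg f\le r$ with $\mathbb Ef^2=1$. For $r=1$ it equals $m^{-1/2}$.

**Lemma 2.**

(a) If $p$ has degree at most $2r$ and is nonnegative on the sphere, and $\|x\|\le1$, then $|\mathbb E[p(\omega)x^T\omega]|\le\lambda_m\mathbb Ep(\omega)$.

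(b) We have $a_r^2\ge r/(4r+2m)$ and $1-\lambda_2^2\ge(r+1)^{-2}$. For $m\ge4$,
$$\frac{(m-2)(m-4)}{(2r+m)^2}\le1-\lambda_m^2\le\frac{3.5\,m^2}{r^2}.$$

*Proof.* (a) This is a standard quadrature argument; compare [12]. The case $m=1$ is trivial. Otherwise, scale and rotate so that $x=e_1$. Then $\mathbb E[p\mid t]$ is a polynomial of degree at most $2r$, nonnegative on $[-1,1]$. Gauss quadrature at the zeros of $g_{r+1}$ has positive weights and is exact up to degree $2r+1$, which gives the claim.

(b) The bound on $a_r$ follows from $2(r+m-3)\ge2r+m-4$. Also, $\lambda_2=\cos(\pi/(2r+2))$. For $m\ge4$ the $a_j$ are nondecreasing, so $\lambda_m\le2a_r$. The trailing principal submatrix of size $\lceil r/2\rceil+1$ gives
$$\lambda_m\ge2a_{\lfloor r/2\rfloor+1}\cos\frac{\pi}{\lceil r/2\rceil+2}.$$
Hence $1-\lambda_m^2\le(m^2+4\pi^2)/r^2\le3.5m^2/r^2$. ∎

### D. Problem Formulation

A *certificate of order $r$* for a design is an identity
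$$q(z)F_\theta(z)=\sum_{\ell\ge0}\Lambda_\ell(\theta,z)\,s_\ell(\theta),\tag{1}$$
where $q\ne0$ is SOS of degree at most $2r-2$ and the $\Lambda_\ell$ are SOS of degree at most $2r$. Since $q>0$ on a dense set, (1) implies robustness at level $\epsilon$. The certificate is *dual* if no $\Lambda_\ell$ depends on $\theta$.

The choice $q=1$, $\Lambda_\ell=z^TG_\ell(\theta)z$ gives the Scherer–Hol hierarchy for these slacks. SOS multipliers on an ellipsoid $H(z)=1$ give $q=H(z)^{r-1}$, after averaging over $\pm z$ and homogenizing. Certificates that use products of slacks as additional generators are not considered.

**Problem 1.** Estimate the following two factors, taken over all instances with $n$ states and at most $N\le\infty$ samples.

- $\overline\kappa_r(n,N)$ is the infimum of the $\kappa\ge1$ such that *every* design robust at level $\kappa\epsilon$ has a *dual* certificate of order $r$.
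- $\underline\kappa_r(n,N)$ is the infimum of the $\kappa\ge1$ such that, whenever some design is robust at level $\kappa\epsilon$, *some* design has a certificate of order $r$, dual or not.

Clearly $\underline\kappa_r\le\overline\kappa_r$. Upper bounds on $\overline\kappa_r$ preserve the gain and the objective. Lower bounds on $\underline\kappa_r$ exclude every design, whatever its cost.

## III. COLLAPSE OF THE HIERARCHY

Conditions (12), (19) and (20) of [1] require nonnegative multipliers for which the Lagrangian is nonnegative and independent of $\theta$. (We read the indices in (12) as dictated by the Lagrangian (15) there.) The extra indeterminates used in [1] scalarize the plant-independent LMIs. Setting $z=0$ recovers those LMIs, and setting the extra indeterminates to zero gives
$$F_\theta(z)=\sum_{\ell\ge0}\Lambda_\ell(z)s_\ell(\theta),\qquad\Lambda_\ell(z)\ge0,\qquad\|z\|\le1,\tag{2}$$
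for all $\theta$.

**Theorem 1.** A design satisfies (2) with multipliers that are twice differentiable at $z=0$ if and only if there are constant matrices $G_\ell\succeq0$ such that
$$F_\theta=\sum_{\ell\ge0}s_\ell(\theta)G_\ell\qquad\forall\theta.\tag{3}$$
Consequently, the relaxations of [1] have the same feasible designs at every order $r\ge1$.

*Proof.* Fix $\theta_0\in\operatorname{int}\mathcal C(\epsilon)$. Every $s_\ell(\theta_0)$ is positive, so (2) gives
$$0\le\Lambda_\ell(z)\le F_{\theta_0}(z)/s_\ell(\theta_0).$$
Thus $\Lambda_\ell$ and its gradient vanish at $0$. As $t\to0$, the function $t^{-2}\Lambda_\ell(tz)$ therefore converges to a nonnegative quadratic form $G_\ell(z)$. Evaluating (2) at $tz$, dividing by $t^2$ and passing to the limit gives (3).

Conversely, (3) supplies quadratic SOS multipliers. Adding the forms of the remaining LMIs to $G_0$ gives a solution of the order-one program of [1]. ∎

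**Remark 1.** Taking lowest-order terms is the classical way to show that a non-SOS form has no SOS certificate on a neighborhood of the origin; compare [6, Example 2.14]. Here it applies although $F_\theta$ is quadratic. The Stone–Weierstrass step of [1] fails because no margin is available at $z=0$. For the same reason, [5] does not apply.

The obvious repair is to work on the unit sphere. Remark 2 below shows that this eventually certifies each strictly robust design. It gives no uniform improvement beyond a constant factor.

**Theorem 2.** Let $n=2d\ge4$. Fix $r$ and a polynomial $q$ that is positive away from the origin. For every $1\le\kappa<\sqrt{n/2}$ there is a record for which some design is robust at level $\kappa\epsilon$, but no design has a dual certificate of order $r$ with this $q$.

*Proof.* There are three steps.

**The record.** Choose $\epsilon>1/d$ and a set $\mathcal X\subset\mathbb R^d$ of unit vectors with $a=\kappa\epsilon\sqrt d\,\rho(\mathcal X)<1$. For large $\Omega$, sample the plant
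$$A_0=\begin{bmatrix}0&0\\ \Omega I&0\end{bmatrix},\qquad B_0=0$$
without noise. Use $u=0$ at the states $(\Omega e_i,0)$ and $(0,\Omega x)$, $x\in\mathcal X$, and use $u=1$ at the origin. With $J=\operatorname{diag}(I,\Omega I)$, the plants in $\mathcal C(\kappa\epsilon)$ satisfy
$$J^{-1}AJ=A_E+O(1/\Omega),\qquad A_E=\begin{bmatrix}0&E\\ I&0\end{bmatrix},\qquad\|E\|\le a.$$
Multiply the second block of $J$ by a number in $(1,1/a)$. Lemma 1 then gives a robust design for all large $\Omega$.

**A limiting certificate.** Suppose that certificates exist along a sequence $\Omega\to\infty$. Restrict (1) to $A=JA_EJ^{-1}$ and $B=0$, with $E$ free and $J=\operatorname{diag}(I,\Omega I)$. Each slack is then a positive constant or has the form $\epsilon\pm(Ex)_i$.

Move $\nu\|y\|^2q$ into $\Lambda_0$. Substitute $P=JP'J$, $y=J^{-1}y'$, $v=J^{-1}v'$, and rescale the identity so that $\operatorname{Tr}P'=1$. Evaluation at $E=0$ bounds the multipliers uniformly on the unit ball. A subsequence therefore converges to an identity
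$$q(y_1',0,v_1',0)\,\big[y'^TP'y'+2y'^TA_EP'v'+v'^TP'v'\big]=\sum_\ell\Lambda_\ell'(y',v')s_\ell(E),\tag{4}$$
where subscripts denote blocks, $P'\succeq0$, and the $\Lambda'_\ell$ are nonnegative polynomials.

**The contradiction.** Taking $E=0$, $y'=(0,-\xi)$ and $v'=(\xi,0)$ shows $P'_{22}\succeq P'_{11}$. In particular, $\operatorname{Tr}P'_{22}\ge1/2$.

By averaging, some $\sigma$ satisfies $\sigma^TP'_{11}\sigma\le\operatorname{Tr}P'_{11}$. Put $y'=(-\sigma/\sqrt d,0)$ and $v'=(0,\omega)$. The factor $q$ is now a positive constant. By (4) at $E=0$, each multiplier grows at most quadratically in $\omega\in\mathbb R^d$, so it has degree at most two in $\omega$.

Now let $\omega$ be uniform on the sphere and take $E=\epsilon\sqrt d\,\sigma\omega^T$. By Lemma 2(a) with $r=1$, the right side of (4) has nonnegative mean. The bracket has mean at most
$$\frac{\operatorname{Tr}P'_{11}+(1-2\epsilon d)\operatorname{Tr}P'_{22}}{d}\le\frac{2(1-\epsilon d)\operatorname{Tr}P'_{22}}{d}<0 .\qquad∎$$

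## IV. SHARP BOUNDS FOR ADAPTED NORMALIZATIONS

In view of Theorem 2, we now let $q$ depend on the data and the design.

### A. Upper Bounds

Part (a) below combines known rounding arguments [8], [13]. Part (c) uses the polynomial kernel method [14], [15], with the ellipsoid chosen by maximizing a determinant.

**Theorem 3.**

(a) $\overline\kappa_1(n,N)\le1+11\sqrt{\ln 2N}$.

(b) $\overline\kappa_r(n,\infty)\le1+8\sqrt{2+n/r}$.

(c) $\overline\kappa_r(n,\infty)\le1+63(n/r)^2$ if $r\ge7n$.

*Proof.* Let $\mathcal K_r$ be the convex cone of right sides of dual certificates of order $r$. By Farkas' lemma, it contains $p(z)f(\theta)$ whenever $p$ is SOS of degree at most $2r$ and $f$ is affine and nonnegative on $\mathcal C(\epsilon)$. Being convex and finite-dimensional, it is closed under taking means. For linear forms $U,V$ in $z$ and an affine $f$ with $|f|\le1$ on $\mathcal C(\epsilon)$,
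$$U^2+V^2+2UVf=\tfrac12(U+V)^2(1+f)+\tfrac12(U-V)^2(1-f)\in\mathcal K_1.\tag{5}$$

Fix a design that is robust at level $\kappa\epsilon$, with $\kappa>1$. We first show that $F_{\theta_0}\succ0$ at every interior point $\theta_0$ of $\mathcal C(\epsilon)$. If $F_{\theta_0}(z)=0$, the nonnegative affine function $\theta\mapsto F_\theta(z)$ vanishes on $\mathcal C(\epsilon)$, so $F_\theta z=0$ there. Hence $\Delta Lv=0$ and $L^T\Delta^Ty=0$ for all $\Delta$. Since $L$ is injective, $z=0$.

**Decoupling.** Take an interior point $\theta_0$, put $H=F_{\theta_0}$, and let $Y,X$ be the diagonal blocks of $H^{-1}$. Let
$$\mathcal S=\{\delta:\ |\varphi_j^T\delta|\le1\ \ \forall j\},\qquad\eta=(\kappa-1)\epsilon .$$
For $\delta\in\mathcal S$, both plants $\theta_0\pm\eta\sigma\delta^T$ lie in $\mathcal C(\kappa\epsilon)$. Thus $H(z)\ge2\eta|\sigma^Ty|\,|\delta^TLv|$. Conjugating by $H^{-1/2}$ and using $\|fg^T+gf^T\|\ge\|f\|\|g\|$ gives
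$$\eta^2(\sigma^TY\sigma)(\delta^TLXL^T\delta)\le1 .$$
Nesterov's theorem [13], in dual form, states that for $Y\succeq0$ there is a diagonal $D\succeq Y$ with $\operatorname{Tr}D\le\frac\pi2\max_\sigma\sigma^TY\sigma$. Therefore
$$\Gamma=\eta\sqrt{2\operatorname{Tr}D/\pi}\;X^{1/2}L^T$$
satisfies $\|\Gamma\delta\|\le1$ on $\mathcal S$. Moreover, $H^{-1}\preceq2\operatorname{diag}(D,X)$.

Put $y=D^{1/2}\zeta$, $v=X^{1/2}\xi$ and $c_i=\sqrt{D_{ii}/\operatorname{Tr}D}$, so that $\sum c_i^2=1$. Let $\delta_i(\theta)^T$ be row $i$ of $(\theta-\theta_0)/(2\epsilon)$. Then $\delta_i(\theta)\in\mathcal S$ on $\mathcal C(\epsilon)$. The form $2F_\theta$ is the sum of a positive semidefinite form independent of $\theta$ and
$$\Phi_a=\|\zeta\|^2+\|\xi\|^2+2a\sum_ic_i\zeta_i\,\xi^T\Gamma\delta_i(\theta),\qquad a=\frac{2\sqrt{2\pi}}{\kappa-1}.$$
It suffices to certify $\Phi_a$.

**Part (a).** Choose $\kappa$ so that $a^{-2}=4\ln2N$. Let $Z\succeq0$ satisfy $\varphi_j^TZ\varphi_j\le1$ for all $j$, and let $\delta\sim\mathcal N(0,Z)$. Since $\mathbb E\exp((\varphi_j^T\delta)^2/4)\le\sqrt2$,
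$$\operatorname{Tr}(\Gamma^T\Gamma Z)\le\mathbb E\max_j(\varphi_j^T\delta)^2\le a^{-2}.$$
The constraints on $Z$ are strictly feasible. SDP duality thus gives $t_j\ge0$ with $\sum t_j\le a^{-2}$ and $\Gamma^T\Gamma\preceq\sum t_j\varphi_j\varphi_j^T$. Hence $\Gamma=\sum\sqrt{t_j}f_j\varphi_j^T$ for a contraction $[f_1\cdots f_N]$.

Sum (5) over $i,j$ with $U=a\sqrt{t_j}\zeta_i$, $V=c_if_j^T\xi$ and $f=\varphi_j^T\delta_i$. The result is $\Phi_a$ minus a positive semidefinite form independent of $\theta$. So $\Phi_a\in\mathcal K_1$.

**Part (b).** Use Section II-C with $m=n$, and choose $\kappa$ so that $a=a_r$. By parity,
$$U=\|\xi\|^{r-1}g_{r-1}(\omega^T\xi/\|\xi\|),\qquad V=\|\xi\|^{r}g_r(\omega^T\xi/\|\xi\|)$$
are forms in $\xi$. The means of $UV$, $U^2\omega$ and $V^2\omega$ vanish, and $\mathbb E[UV\omega]=a_r\|\xi\|^{2r-2}\xi$. Consequently,
$$\|\xi\|^{2r-2}\Phi_{a_r}=\sum_i\mathbb E\big[(\zeta_iU+c_iV)^2\,(1+\omega^T\Gamma\delta_i(\theta))\big]\in\mathcal K_r .$$
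Lemma 2(b) gives $2\sqrt{2\pi}/a_r\le8\sqrt{2+n/r}$.

**Part (c).** Put $m=2n$. Choose $f$ of degree at most $r$ with $\mathbb Ef^2=1$ and $\mathbb E[tf^2]=\lambda_m$. Write $f_e,f_o$ for its even and odd parts. Then
$$K(z,\omega)=\|z\|^{2r}(f_e^2+f_o^2)(\omega^Tz/\|z\|)$$
is an SOS form of degree $2r$ in $z$. For unit $z$, rotational symmetry gives
$$\mathbb E[K\omega\omega^T]=\mu zz^T+(1-\mu)I/m,\qquad\mu+\frac{1-\mu}m=\mathbb E[t^2f^2]\in[\lambda_m^2,1].$$
By Lemma 2(b), $0\le1-\mu\le19(n/r)^2$, and so $\mu\ge30/49$.

Suppose that some $H\succ0$ satisfies
$$F_\theta\succeq(1-\mu)\frac{\operatorname{Tr}(H^{-1}F_\theta)}{m}H\qquad\text{on }\mathcal C(\epsilon).\tag{6}$$
In coordinates where $H=I$, put $\tilde F_\theta=\mu^{-1}\big(F_\theta-(1-\mu)(\operatorname{Tr}F_\theta)I/m\big)$. This matrix is affine in $\theta$, is positive semidefinite on $\mathcal C(\epsilon)$, and has the same trace as $F_\theta$. Hence
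$$\|z\|^{2r-2}F_\theta(z)=\mathbb E[K(z,\omega)\tilde F_\theta(\omega)]\in\mathcal K_r .$$

It remains to find $H$. The set $\{F_\theta:\theta\in\mathcal C(\epsilon)\}$ is a polyhedron of positive semidefinite matrices with fixed diagonal blocks, so it is compact. Let $H=F_{\theta_*}\succ0$ maximize the determinant over it. First-order optimality gives $\operatorname{Tr}(H^{-1}F_\theta)\le m$.

Take $\kappa=2/\mu-1\le1+63(n/r)^2$. For $\theta\in\mathcal C(\epsilon)$, the plant $\theta_*+(\theta-\theta_*)/\mu$ lies in $\mathcal C(\kappa\epsilon)$. Thus $F_\theta\succeq(1-\mu)H$, and (6) follows. ∎

**Remark 2.** If $F_\theta\succ0$ on $\mathcal C(\epsilon)$, compactness gives (6) with $H=I$ for all large $r$. The hierarchy on the unit sphere therefore certifies every such design at some order.

### B. Lower Bounds for Long Records

Let $d\le n$, and let $\mathcal X$ be a finite spanning subset of $\mathbb R^d\subset\mathbb R^n$. Consider the record
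$$(x,0,0)\ \ (x\in\mathcal X),\qquad(\Omega e_j,0,0)\ \ (j>d),\qquad(0,1,0).\tag{7}$$
The point $\theta=0$ is interior to $\mathcal C(\epsilon)$. On $\mathcal C(\kappa\epsilon)$, the leading $d\times d$ block of $A$ has norm at most $\kappa\epsilon\sqrt d\,\rho(\mathcal X)$. With $J=\operatorname{diag}(I_d,\sqrt\Omega I)$, the other blocks of $J^{-1}AJ$ tend to zero as $\Omega\to\infty$. By Lemma 1, for large $\Omega$ some design is robust at level $\kappa\epsilon$, provided that
$$\kappa\epsilon\sqrt d\,\rho(\mathcal X)<1.\tag{8}$$

To exclude certificates, we use plants that need not be consistent with the data, but whose slacks no low-degree multiplier can show to be negative.

**Lemma 3.** Let $b>0$, and let $\tilde{\mathbb E}$ be a linear functional on the functions of $\xi\in\{\pm1\}^d$ with $\tilde{\mathbb E}1=1$. Suppose that every SOS polynomial $p$ of degree at most $4r+4$ satisfies
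$$\big|\tilde{\mathbb E}[p\,\xi_i\,x^T\xi]\big|\le b\,\tilde{\mathbb E}p\qquad(i\le d,\ x\in\mathcal X).$$
Then $\underline\kappa_r(n,|\mathcal X|+n-d+1)\ge\sqrt d/(b\rho(\mathcal X))$.

*Proof.* Take the record (7) with $\epsilon=b/d$. By (8), it suffices to show that no design has a certificate. In (1), substitute
$$A=\xi\xi^T/d,\qquad B=0,\qquad z=(-\xi,\xi)+z_0 .$$
The multipliers become SOS polynomials of degree at most $4r$. Each slack is a positive constant or equals $(b\pm\xi_ix^T\xi)/d$. The hypothesis includes $\tilde{\mathbb E}p\ge0$, so $\tilde{\mathbb E}$ is nonnegative on the right side of (1).

For $z_0=0$, we have $F_\theta(z)=-\nu d$ on the cube, whatever $P$ and $M$ are. For small $z_0$, therefore,
$$F_\theta(z)=-\nu d+\sum_{|T|\le4}c_T\xi^T,\qquad\sum|c_T|<\nu d,$$
where, for a set $T$, $\xi^T$ means $\prod_{i\in T}\xi_i$. The polynomials $q(1\pm\xi^T)^2$ are SOS of degree at most $2r+6\le4r+4$, so $|\tilde{\mathbb E}[q\xi^T]|\le\tilde{\mathbb E}q$.

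As a polynomial in $z_0$, $\tilde{\mathbb E}q$ is nonnegative and has the same top-degree part as $q$. It is thus positive for some arbitrarily small $z_0$. For that choice, $\tilde{\mathbb E}$ is negative on the left side of (1), a contradiction. ∎

**Theorem 4.**

(a) If $1\le d\le n$ and $N\ge5^d+n$, then $\underline\kappa_r(n,N)\ge\frac18\sqrt{d/r}$.

(b) $\displaystyle\underline\kappa_r(n,\infty)\ge\Big(\frac1n\sum_{j=1}^n\lambda_j^2\Big)^{-1/2}\ge1+\frac{n^2}{36(2r+n)^2}$.

*Proof.* **Part (a).** Let $\mathcal X$ be a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Every unit vector has inner product at least $7/8$ with some point of $\mathcal X$, so $\rho(\mathcal X)\le8/7$.

Use the uniform measure on the cube. Every polynomial satisfies $(\mathbb Ep^2)^{1/2}\le e^{\deg p}\,\mathbb E|p|$ there [16, Theorem 9.22]. If $p\ge0$, $\mathbb Ep=1$ and $\deg p\le4r+4\le8r$, it follows that
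$$\mathbb E[p\ln p]\le\ln\mathbb Ep^2\le16r .$$
The variable $Z=\pm\sum_{j\ne i}x_j\xi_i\xi_j$ satisfies $\mathbb Ee^{tZ}\le e^{t^2/2}$. The entropy inequality gives $t\,\mathbb E[pZ]\le16r+t^2/2$, and hence $\mathbb E[pZ]\le\sqrt{32r}$. Lemma 3 applies with $b=7\sqrt r\ge1+\sqrt{32r}$.

**Part (b).** Take (7) with $d=n$ and $\mathcal X$ consisting of unit vectors. Suppose that a design has a certificate. Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $P$, and choose $\sigma$ with $\sigma^TP\sigma\le\operatorname{Tr}P$.

Fix $j$, and let $\omega$ be uniform on the unit sphere in the span of the first $j$ eigenvectors. Substitute
$$A=\frac{\epsilon}{\lambda_j}\sigma\omega^T,\qquad B=0,\qquad z=\Big(-\frac{\sigma}{\sqrt{\operatorname{Tr}P}},\,P^{-1/2}\omega\Big)+z_0 .$$
This substitution is affine in $\omega$. By Lemma 2(a), applied to the projections of the points of $\mathcal X$, the right side of (1) has nonnegative mean. At $z_0=0$,
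$$F_\theta(z)<2-\frac{2n\epsilon}{\lambda_j}\sqrt{\frac{p_j}{\operatorname{Tr}P}} .$$
If this bound were nonpositive, $F_\theta(z)$ would be negative on the whole sphere for all small $z_0$. Choosing $z_0$ with $\mathbb Eq>0$, as in Lemma 3, would give a contradiction. Hence $n^2\epsilon^2p_j<\lambda_j^2\operatorname{Tr}P$.

Summing over $j$ gives $n^2\epsilon^2<\sum_j\lambda_j^2$. So no design has a certificate when $n^2\epsilon^2=\sum_j\lambda_j^2$. Letting $\rho(\mathcal X)\to1$ in (8) proves the first inequality.

For the second, Lemma 2(b) gives
$$\sum_{j=1}^n(1-\lambda_j^2)\ge\frac{4+\sum_{j=5}^n(j-2)(j-4)}{(2r+n)^2}\ge\frac{n^3}{18(2r+n)^2}.$$
The last step is checked directly for $n\le5$, and then follows from $(j-2)(j-4)\ge j^2/6$ for $j\ge6$. Finally, use $(1-t)^{-1/2}\ge1+t/2$. ∎

**Corollary 1.** There are absolute constants $c,C>0$ such that, with $\psi(t)=\min\{\sqrt t,t^2\}$,
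$$1+c\,\psi(n/r)\le\underline\kappa_r(n,\infty)\le\overline\kappa_r(n,\infty)\le1+C\,\psi(n/r).$$
For $N\ge2n$, both $\underline\kappa_1(n,N)$ and $\overline\kappa_1(n,N)$ are $\Theta(\sqrt{\min\{n,\ln N\}})$. This is the worst-case inflation needed by the relaxations of [1] at every order.

*Proof.* For the lower bound, use Theorem 4(a) with $d=n$ if $r\le n/256$, and Theorem 4(b) otherwise. The upper bound follows from Theorem 3(b) and (c).

For the second claim, take $d=\min\{n,\lfloor\log_5(N/2)\rfloor\}$ in Theorem 4(a), or use $\underline\kappa_1\ge1$ if $d=0$. Theorem 3(a) and (b) give the matching bound. Theorem 1 gives the last claim. ∎

### C. Lower Bounds for Short Records

To reach $\sqrt{n/r}$, Theorem 4(a) uses exponentially many samples. For records of polynomial length, it becomes trivial once $r$ is of order $\log n$. The next result holds up to nearly linear order. Its functional is the parity construction of Grigoriev and Schoenebeck [17], [18], applied to a linear code as in [19].

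**Theorem 5.** Let $k\ge16$ be a power of two. If $n\ge2^{13}k^8(r+k)$ and $N\ge kn2^k+n+1$, then $\underline\kappa_r(n,N)\ge\sqrt k/9$.

In particular, there is an absolute $c>0$ with the following property. For fixed $a\ge2$, large $n$, $n^2\le N\le n^a$ and $r\le cn/\ln^8n$, both $\underline\kappa_r(n,N)$ and $\overline\kappa_r(n,N)$ are $\Theta_a(\sqrt{\ln N})$.

*Proof.* Draw $kn$ lists, indexed by $\alpha$. Each consists of $k$ indices in $\{1,\dots,n\}$ and $k$ signs, all uniform and independent. For $\delta\in\mathbb R^n$, let $\delta_\alpha\in\mathbb R^k$ be the vector of the selected coordinates multiplied by the signs. Let $\mathsf H$ be the $k\times k$ Sylvester–Hadamard matrix. The conditions
$$\|\delta\|_\infty\le1,\qquad Z_\alpha(\delta):=\|\mathsf H\delta_\alpha\|_1/k\le1\quad\forall\alpha\tag{9}$$
amount to $|x^T\delta|\le1$ for a set $\mathcal X$ of at most $n+kn2^k$ vectors. We verify Lemma 3 for this set, with $d=n$ and $b=1$, in four steps.

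**Small radius.** Fix $\delta\in[-1,1]^n$ with $k\|\delta\|^2/n>72$. The variable $\|\delta_\alpha\|^2$ has mean $k\|\delta\|^2/n$ and variance at most its mean. By Chebyshev's inequality, $\|\delta_\alpha\|>6$ with probability at least $17/18$.

Given the indices, $Z_\alpha\le\|\delta_\alpha\|$, and Khintchine's inequality gives $\mathbb EZ_\alpha\ge\|\delta_\alpha\|/\sqrt3$. Hence $Z_\alpha\ge\|\delta_\alpha\|/3$ with conditional probability at least $1/3$. Altogether, $\Pr(Z_\alpha>2)\ge1/4$.

A union bound shows that, except with probability $(2k+1)^n(3/4)^{kn}\le1/3$, every such $\delta$ in the grid $k^{-1}\mathbb Z^n$ has $Z_\alpha>2$ for some $\alpha$. Rounding a solution of (9) to the grid changes each $Z_\alpha$ by at most $1$. Therefore
$$\rho(\mathcal X)\le\sqrt{72n/k}+\sqrt n/k\le9\sqrt{n/k}.$$

**Expansion.** Put $h=\lfloor n/(2^{11}k^8)\rfloor\ge4(r+k)$. Among $s\le2h$ given lists, each index repeats an earlier one with conditional probability at most $ks/n$. With $t=\lceil3s/2\rceil$, the probability that some $s$ lists contain at least $t$ repeats is at most
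$$\binom{kn}{s}\binom{ks}{t}\Big(\frac{ks}n\Big)^t\le\Big(\frac{ekn}s\Big)^s\Big(\frac{2k^2s}n\Big)^{3s/2}\le\big(8k^4\sqrt{s/n}\big)^s\le4^{-s}.$$
These probabilities sum to at most $1/3$. We can thus fix lists for which the radius bound holds and any $s\le2h$ lists contain fewer than $3s/2$ repeats.

**The functional.** The rows of $\mathsf H$ and their negatives form a group $\mathcal G$ under entrywise multiplication. Call a set of positions a *check* if every element of $\mathcal G$ has product $1$ over it. Checks form a group under symmetric difference, and a sign vector passes all checks exactly when it lies in $\mathcal G$. A nonempty check has at least four positions, since $-\mathbf 1\in\mathcal G$ and the columns of $\mathsf H$ are distinct.

Let $U=(U_\alpha)$ be a family of checks, of which $|U|$ are nonempty. On the cube, write
$$\prod_\alpha\prod_{j\in U_\alpha}(\xi_\alpha)_j=\chi(U)\,\xi^{\partial U},$$
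with a sign $\chi(U)$ and a set $\partial U$. There are at least $4|U|$ factors, and each repeat cancels at most two of them. Hence
$$|U|\le2h\quad\Longrightarrow\quad|\partial U|\ge|U|.\tag{10}$$
Call $T$ *derivable* if $|T|\le h$ and $T=\partial U$ for some $U$ with $|U|\le h$. By (10), this $U$ is unique. Set $\tilde{\mathbb E}\xi^T=\chi(U)$ for derivable $T$, and $\tilde{\mathbb E}\xi^T=0$ otherwise.

If $T,T'$ are derivable and $|T\triangle T'|\le h$, then (10) shows that $T\triangle T'$ is derivable and that the signs multiply. On sets of size at most $h/2$, derivability of $T\triangle T'$ is therefore an equivalence relation. The moment matrix $(\tilde{\mathbb E}\xi^{T\triangle T'})$ is block diagonal, with one positive semidefinite block of rank one for each class. So $\tilde{\mathbb E}$ is nonnegative on SOS polynomials of degree at most $h$.

**The constraints.** By the same closure property, multiplying a polynomial of degree at most $h-k$ by the product over a single check does not change its value under $\tilde{\mathbb E}$. The average of these products over the checks of list $\alpha$ is the indicator $1_\alpha$ of $\xi_\alpha\in\mathcal G$.

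Let $x\in\mathcal X$ come from list $\alpha$, and put $f=1\pm\xi_i\sum_jx_j\xi_j$. If $\xi_\alpha\in\mathcal G$, then $Z_\alpha(\xi)=1$, so $f\ge0$. Thus $f1_\alpha$ is a nonnegative function of at most $k+1$ signs. It is therefore the square of a polynomial of degree at most $k+1$. For SOS $p$ of degree at most $4r+4$, we obtain
$$\tilde{\mathbb E}[pf]=\tilde{\mathbb E}[pf1_\alpha]\ge0,$$
because $4r+2k+6\le h$. For $x=e_j$, use $1\pm\xi_i\xi_j=\frac12(1\pm\xi_i\xi_j)^2$. Lemma 3 now gives $\underline\kappa_r\ge\sqrt k/9$.

For the last statement, choose $k\in(\frac14\log_2n,\frac12\log_2n]$ and compare with Theorem 3(a). ∎

### D. Complexity

By Theorem 1, the program of [1] can be replaced without loss by (3), which has at most $2nN+1$ blocks of size $2n$. The certificates in Theorem 3(b) and (c) have blocks of size $\binom{2n+r-1}{r}$. By Corollary 1, adding the $n(n+1)$ indeterminates $\theta$ to the multipliers improves the worst-case excess inflation over unrestricted records by at most a constant factor. In this sense, once $q$ is adapted, the saving from duality costs no accuracy.

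For fixed $q$ and $\tau$, synthesis is an SDP. However, the polynomials $q$ in Theorem 3(b) and (c) are computed from the design. These parts certify a given design, and we do not claim that the joint search over $q$ and the design is convex. Part (a) has $q=1$ and applies directly to synthesis.

## V. EXAMPLE

The method of [1] is motivated by the information that additional samples carry. The next example shows that its relaxations can miss all of that information.

**Example 1.** Take (7) with $d=n$, let $Q=I$, and fix $\tau$. Let $\mathcal X$ be any finite set of unit vectors that contains $e_1,\dots,e_n$.

Suppose that (3) holds. Choose $\sigma$ with $\sigma^TP\sigma\le\operatorname{Tr}P$, and substitute
$$A=\epsilon\sqrt n\,\sigma\omega^T,\qquad B=0,\qquad z=(-\sigma/\sqrt n,\ n\epsilon\,\omega).$$
Taking means and applying Lemma 2(a) with $r=1$ gives $(1-n^2\epsilon^2)\operatorname{Tr}P\ge n\nu$. So every order of [1] is infeasible if $n\epsilon\ge1$.

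If $n\epsilon<1$, take $M=0$ and $P=pI$ with $p=\nu/(1-n^2\epsilon^2)$. Then
$$F_\theta(z)=p\sum_{i,j}\big(n\epsilon^2y_i^2+v_j^2/n+2y_iv_jA_{ij}\big),$$
which (5) certifies using only $|A_{ij}|\le\epsilon$. Together with Lemma 1, this gives
$$\gamma_{\rm relaxed}=\frac{n\nu}{1-n^2\epsilon^2},\qquad\gamma_{\rm exact}\le\frac{n\nu}{1-n\epsilon^2\rho(\mathcal X)^2},$$
each valid when its denominator is positive. The relaxed value depends neither on the order nor on the added samples, although these samples can reduce $\rho(\mathcal X)^2$ from $n$ to nearly $1$.

For instance, let $n=2$ and $\mathcal X=\{e_1,e_2,(e_1\pm e_2)/\sqrt2\}$. The record has five samples, and $\rho(\mathcal X)^2=4-2\sqrt2$. For every $\epsilon\le1/2$, we have $\gamma_{\rm exact}<5\nu$. The relaxed value tends to infinity as $\epsilon\uparrow1/2$, and every order is infeasible at $\epsilon=1/2$.

## VI. CONCLUSIONS

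Polynomial dual multipliers on the unit ball are no stronger than quadratic ones. With a normalization adapted to the design, their worst-case excess noise inflation over unrestricted records is of order $\min\{\sqrt{n/r},(n/r)^2\}$, and plant-dependent multipliers do no better. Open questions include a convex synthesis procedure that attains this rate, lower bounds for records from a single trajectory, and the joint dependence on $N$ and $r$ when $N$ lies between polynomial and exponential in $n$.
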